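# The Communication Price of Privacy in Incremental Consensus Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Randomized incremental methods minimize an average of $N$ smooth, strongly convex local functions with $O(N+\sqrt{N\kappa})$ messages per digit of accuracy, where $\kappa$ is the condition number. We prove that, in high dimension, this saving is incompatible with privacy. We ask only that one curious agent cannot tell how two other agents have split their combined data. Every protocol that meets this requirement and accesses the functions through gradient or proximal steps needs $\Omega(N\sqrt\kappa)$ messages per digit. This holds even with a trusted coordinator, encrypted links and messages of unlimited size. A masked token on a Hamiltonian cycle attains the bound. If privacy against large coalitions may fail with probability $\delta\ge 1/N$, the optimal cost of ill-conditioned problems becomes $\sqrt{N\kappa/\delta}$, up to logarithmic factors. For smooth nonconvex problems, we prove that privacy likewise removes the whole $\sqrt N$ gain of variance reduction.

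**Index Terms**—Decentralized optimization; incremental methods; privacy preservation; communication complexity.

## I. Introduction

Let $N\ge4$ agents be joined by a connected network $\mathcal G=(\mathcal V,\mathcal E)$. Agent $i$ holds a private function $f_i:\mathbb R^p\to\mathbb R$, and the agents want to solve
$$\min_x\ F(x)=\frac1N\sum_{i=1}^N f_i(x).\tag{1}$$
An incremental method passes a token from agent to agent, and the current holder takes a gradient or proximal step.

On a complete graph, a randomly routed token with variance reduction can save a factor $\sqrt N$ over methods that consult all agents in each iteration. However, the point at which one agent works then depends on the data of the few agents visited before it. This paper asks whether any protocol can keep the saving and hide this dependence.

### A. Related Works

Ye *et al.* [1] proposed to study communication cost and privacy jointly for incremental ADMM. Their token follows a Hamiltonian cycle, and they randomize the initialization and the step sizes against eavesdroppers and colluding agents. They call a method private if its inputs are not uniquely determined by the observations. They give no communication lower bound.

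Random-walk tokens are analyzed in [2]–[4]. Without privacy, a token running Katyusha [5] on the complete graph needs $O((N+\sqrt{N\kappa})\ln(1/\epsilon))$ messages. For nonconvex problems with smoothness $L$ and initial gap $\Delta$, SPIDER [6] needs $O(N+\sqrt N L\Delta/\epsilon^2)$. Woodworth and Srebro [7] proved that order $N\sqrt\kappa\ln(1/\epsilon)$ oracle calls are necessary for *deterministic* methods. Private protocols may be randomized, and the randomized bound of [7] is only of order $N+\sqrt{N\kappa}\ln(1/\epsilon)$.

Masking [8], [9] and function sharing [10] preserve accuracy and aim to disclose only the sum of the honest inputs. Chor and Kushilevitz [11] determined the number of messages needed for one private sum. So *et al.* [12] showed that secure aggregation over changing subsets of agents can leak individual models, and proposed fixed groups as a remedy. Menart and Nikolov [13] proved gradient lower bounds for optimizers that use differentially private oracles. None of these results shows that a private optimizer must keep aggregating over all agents.

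### B. Motivation and Contributions

A protocol might hide which agents were sampled, add noise, or process a few local gradients nonlinearly to remove their individual features. A lower bound has to cover all such strategies. Our contributions are the following.

- We prove that privacy against even one agent forces $\Omega(N\sqrt\kappa\ln(1/\epsilon))$ messages for strongly convex problems and $\Omega(NL\Delta/\epsilon^2)$ for nonconvex ones. We make no linear-span assumption, and polynomial dimension suffices.
- We observe that a cyclic token with standard masks attains both bounds. Thus the cyclic order of [1] is optimal once privacy is required.
- We determine, up to logarithmic factors, the trade-off between communication and the failure probability $\delta$ of privacy against large coalitions. The matching protocol reuses one small random committee throughout the computation.

The lower bounds combine two known techniques. Chains with alternating owners, hidden directions and flat regions come from [7], [14], [15]. Correlation tests with Beta priors and nearly unanimous columns come from fingerprinting [16]–[19]. The new step is to make each link of the chain a fingerprinted average, while keeping every local function convex in the convex case. The committee protocol combines SVRG [20], proximal acceleration [21], and the reuse of randomness through random rounding [22], [23].

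Section II describes the model. Section III defines privacy and gives two private protocols. Section IV contains the lower and upper bounds, and Section V concludes.

## II. Incremental Protocols

We work under one of two assumptions. A function is $L$-smooth if its gradient is $L$-Lipschitz, and $F^*=\inf F$.

**Assumption 1.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, $\kappa=L/\mu$, and $\|\nabla F(0)\|\le\Gamma$ for a public $\Gamma>0$. An *$\epsilon$-solution* satisfies $F(x)-F^*\le\epsilon(F(0)-F^*)$, where $\epsilon\le1/2$.

**Assumption 2.** Each $f_i$ is $L$-smooth and $F(0)-F^*\le\Delta$. An *$\epsilon$-solution* satisfies $\|\nabla F(x)\|\le\epsilon$. Here $\|\nabla F(0)\|\le\Gamma:=\sqrt{2L\Delta}$.

A *call* $(i,x,\rho)$ to agent $i$ returns $(u,f_i(u),\nabla f_i(u))$, where
$$u=\arg\min_{v}\ f_i(v)+\frac\rho2\|v-x\|^2.\tag{2}$$
We allow $\rho>0$ under Assumption 1 and $\rho>L$ under Assumption 2, so (2) is strongly convex. This is the primal update of ADMM. We also allow $\rho=\infty$, which means $u=x$.

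**Definition 1.** A *protocol* is a measurable randomized rule that chooses each call from all earlier replies, makes at most $Q$ calls, and outputs a point $\hat x$. It *solves* (1) if, on every instance, $\hat x$ is an $\epsilon$-solution with probability at least $2/3$. An *activation* is a maximal run of consecutive calls to one agent. The *cost* is the worst-case expected number of activations.

This definition grants a trusted coordinator with unlimited computing power. Suppose the agents of a decentralized method act only at the start or on receiving a message. Then a run with $m$ delivered messages has at most $N+m$ activations. Lower bounds on the cost therefore bound the number of messages on every network, whatever the messages contain.

For the upper bounds we use Nesterov's iteration [24]. Let $\Phi$ be $\Lambda$-smooth and $\mu'$-strongly convex with minimizer $x^*$, and let $\theta=\sqrt{\mu'/\Lambda}$. Starting from $x_0=z_0=0$, set
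$$y_r=\frac{x_r+\theta z_r}{1+\theta},\qquad x_{r+1}=y_r-\frac{G_r}\Lambda,\qquad z_{r+1}=(1-\theta)z_r+\theta y_r-\frac{\theta G_r}{\mu'}.\tag{3}$$
The next estimate is standard (compare [25]).

**Lemma 1.** Let $V_r=\Phi(x_r)-\Phi(x^*)+\frac{\mu'}2\|z_r-x^*\|^2$ and $W_r=\sqrt{2V_r/\mu'}$. If $\|G_r-\nabla\Phi(y_r)\|\le E$ for all $r$, then
$$\max\{\|x_r-x^*\|,\|y_r-x^*\|\}\le W_r\le e^{-\theta r/2}W_0+4E/\mu'.$$

*Proof.* See Appendix A. ∎

## III. Incremental Protocols with Privacy Preservation

### A. The Privacy Requirement

Two instances are *$\{j,l\}$-adjacent* if they have the same $f_i$ for all $i\notin\{j,l\}$ and the same sum $f_j+f_l$. For example, agents $j$ and $l$ may exchange some records. The *view* of a coalition $C\subset\mathcal V$ is the list of calls made to its members. Agents see at least this much, because they execute these calls.

**Definition 2.** Let $1\le t\le N-2$, $\xi\ge0$ and $0\le\delta\le1$. A protocol is *$(t,\xi,\delta)$-private* if
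$$\Pr(\mathrm{view}_C\in\mathcal O)\le e^{\xi}\,{\Pr}'(\mathrm{view}_C\in\mathcal O)+\delta.\tag{4}$$
Here $\Pr$ and $\Pr'$ refer to any two $\{j,l\}$-adjacent instances, $C$ is any set of at most $t$ agents other than $j$ and $l$, and $\mathcal O$ is any measurable set.

Adjacent instances have the same $F$, so (4) does not limit accuracy. The coalition may even learn all of $F$. The usual goal of secure aggregation, that nothing beyond the honest sum is disclosed, implies (4) with $\xi=\delta=0$. Unlike the non-uniqueness criterion of [1], condition (4) limits statistical inference.

### B. Two Private Protocols

We compute $\nabla F(y)$ by a *masked sum* [8], [9]. For each sum, every pair $i<j$ uses a fresh pre-shared pad $r_{ij}$, uniform on $(\mathbb R/\mathbb Z)^p$, with $r_{ji}=-r_{ij}$. A token carries $y$ and a running total. Agent $i$ adds
$$m_i=\frac{\nabla f_i(y)}{4N(\Gamma+L\|y\|)}+\sum_{j\ne i}r_{ij}\pmod 1.\tag{5}$$
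The pads cancel, and the unmasked total has coordinates in $[-1/4,1/4]$. Hence $\nabla F(y)$ is recovered exactly. This takes $N$ messages along a Hamiltonian cycle, or fewer than $2N$ along a traversal of a spanning tree.

**Algorithm 1: Cyclic masked descent**

1. Under Assumption 1, run $\lceil\sqrt\kappa\ln(2/\epsilon)\rceil$ steps of (3) with $\Phi=F$, $\Lambda=L$, $\mu'=\mu$ and $G_r=\nabla F(y_r)$.
2. Under Assumption 2, iterate $x\leftarrow x-\nabla F(x)/L$ from $0$ until $\|\nabla F(x)\|\le\epsilon$.
3. In both cases, obtain every gradient by a masked sum.

When $\delta>0$, a random committee of at most $\delta N/2$ agents may work without masks. The same committee must serve for the whole run, since fresh samples would expose more agents. Random rounding keeps the outer iterates independent of the committee, except on an event of small probability.

**Algorithm 2: Reused committee (Assumption 1, $\delta>0$)**

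1. Compute $\nabla F(0)$ by a masked sum, and output $0$ if it vanishes.
2. Set $K=\lceil c_0\ln(p\kappa/\epsilon)\rceil$, with $c_0$ a large universal constant, and $\Lambda=\max\{\mu,202KL/(\delta N)\}$. If $\Lambda>L$, run Algorithm 1 instead.
3. Set $h=\lceil50(L+\Lambda)/\Lambda\rceil$ and $\eta=\|\nabla F(0)\|\sqrt\epsilon/(16L\kappa^{3/2}\sqrt p)$.
4. Draw, once and publicly, all random choices for $K$ SVRG epochs of length $h$. The $Kh$ independent uniform agent indices form the committee.
5. Run $I=\lceil(2/\theta)\ln(4\kappa/\sqrt\epsilon)\rceil$ steps of (3) with this $\Lambda$ and $\mu'=\mu/2$, and output $x_I$. Obtain $G_r$ as follows.
   - Apply the fixed $K$ epochs to $F+\frac\Lambda2\|\cdot-y_r\|^2$, starting at $y_r$ and using masked sums for the full gradients.
   - Round the result down, coordinatewise, to the grid $\eta(\mathbb Z^p+U_r)$, where $U_r$ is fresh and uniform on $[0,1]^p$.
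   - If $v_r$ is the rounded point, set $G_r=\Lambda(y_r-v_r)$.

## IV. Communication and Privacy Analysis

### A. Lower Bounds

Below, $c>0$ is a universal constant, $\mathrm{poly}$ is a universal polynomial, and $1/0=\infty$.

**Theorem 1.** Let $\kappa\ge6$, $\epsilon\le(5\kappa)^{-2}$ and $p\ge\mathrm{poly}(N,\kappa,1/\epsilon,\xi,\ln Q)$. Every $(t,\xi,\delta)$-private protocol that solves (1) under Assumption 1 has cost at least
$$c\sqrt{N\nu\kappa}\,\ln\frac1\epsilon-N,\qquad\text{where }\ \nu=\min\Big\{N,\ \frac1\delta,\ \sqrt{\frac t\delta}\Big\}.$$
In particular, the bound is $cN\sqrt\kappa\ln(1/\epsilon)-N$ whenever $\delta\le t/N^2$.

**Theorem 2.** Let $\delta\le t/(72N^2)$ and $p\ge\mathrm{poly}(N,L\Delta/\epsilon^2,\xi,\ln Q)$. Every $(t,\xi,\delta)$-private protocol that solves (1) under Assumption 2 has cost at least $cNL\Delta/\epsilon^2-N$.

Both proofs use one random instance. It contains a chain of levels, held alternately by two teams. To reach the next level, a call must correlate with the average of the sign vectors of the current team. We show that if some member has not been consulted, such a call distinguishes between the members. The other team sees the call, so privacy fails.

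*Parameters.* Fix integers $1\le n\le N/2$ and $T\ge2$, and reals $\lambda,B\ge1$ and $\beta,\gamma\in(0,1/2]$. Fix a function $\ell:\mathbb R^2\to\mathbb R$ that is $B$-Lipschitz, $B$-smooth and zero on $[-\gamma/2,\gamma/2]^2$. Put
$$R=22\lambda B\sqrt T,\qquad\zeta=\frac{\gamma\beta}{4n},$$
$$d=\Big\lceil\frac{32R^2}{\zeta^2}\big(\xi+\ln(200N^2TQ)\big)\Big\rceil,\qquad D=\Big\lceil\frac{32dR^2}{\gamma^2}\ln(100NT^2dQ)\Big\rceil.\tag{6}$$

*Teams.* Form $M=\lfloor N/(2n)\rfloor$ disjoint *cells*, each with two teams of $n$ agents. Note that $Mn\ge N/4$. We describe one cell and omit its index. Levels $k=1,\dots,T$ are assigned to the two teams alternately. Let $A_k$ be the team holding level $k$, and let $i_k$ be its first member.

*Random data.* Each level has $d$ columns $e=1,\dots,d$. Every column of every cell has its own block of $D$ coordinates, so $p\ge MTdD$ suffices. Independently for all columns, draw the following two independent objects.

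- A unit vector $o_{k,e}$, uniform on $\{\pm D^{-1/2}\}^D$ in the block of that column.
- Signs $s_{k,i,e}\in\{\pm1\}$ for $i\in A_k$. First draw a bias from $\mathrm{Beta}(\beta,\beta)$, and then draw the signs independently with that bias.

The signs in a column are exchangeable, and the Beta posterior gives
$$\mathbb E\big[s_{k,j,e}\mid (s_{k,i,e})_{i\ne j}\big]=\frac{1}{n-1+2\beta}\sum_{i\in A_k\setminus\{j\}}s_{k,i,e}.\tag{7}$$
Two given signs in a column differ with probability $\beta/(1+2\beta)$. Let $\omega$ be the total number of non-unanimous columns in all cells, divided by $d$. Then $\mathbb E\omega\le NT\beta$.

*Functions.* Define $a_0\equiv1$ and
$$b_{k,e}(x)=\sqrt d\,\langle o_{k,e},x\rangle,\qquad\sigma_{k,i}(x)=\frac1d\sum_es_{k,i,e}\,b_{k,e}(x),\qquad a_k(x)=\frac1n\sum_{i\in A_k}\sigma_{k,i}(x).$$
If $x_{(k)}$ is the part of $x$ in the blocks of level $k$, then
$$a_k(x)^2\le\frac1d\sum_eb_{k,e}(x)^2\le\|x_{(k)}\|^2.\tag{8}$$
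Let $\chi:\mathbb R^p\to[0,1]$ be a radial $C^2$ cutoff, equal to $1$ for $\|x\|\le R$ and to $0$ for $\|x\|\ge2R$, with $\|\nabla\chi\|\le2/R$ and $\|\nabla^2\chi\|\le6/R^2$. Quintic interpolation gives such a function. Set
$$f_i(x)=\|x\|^2+\chi(x)g_i(x),\qquad g_i(x)=\frac\lambda d\sum_{k:\,i\in A_k}\sum_{e}\ell\big(a_{k-1}(x),\,s_{k,i,e}\,b_{k,e}(x)\big).\tag{9}$$
Agents outside the cells have $g_i=0$.

**Lemma 2.** Each $f_i$ is $(3+\lambda B)$-smooth, and it is $1$-strongly convex if $\ell$ is convex. This remains true when terms of $g_i$ are deleted. Moreover, $\|\nabla F(x)\|>1$ for $\|x\|\ge R$.

*Proof.* The levels of one agent have the same parity, so the pairs $\{k-1,k\}$ are disjoint. By (8), $g_i$ is $\lambda B$-smooth and $H$-Lipschitz, where $H=\lambda B\sqrt T=R/22$. Since $|g_i(0)|\le\lambda B$, we have $|g_i|\le3RH$ on the ball of radius $2R$.

Almost everywhere, $\nabla^2(\chi g_i)$ therefore differs from $\chi\nabla^2g_i$ by at most $4H/R+18H/R=1$ in operator norm. The gradients are locally Lipschitz, so the first two claims follow. Finally, $\|\nabla(\chi g_i)\|\le7H$, which gives $\|\nabla F(x)\|\ge2R-7H>1$ for $\|x\|\ge R$. ∎

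Fix a cell. For a call $q$, let $u^k(q)$ be the point that $q$ would return if levels $k,\dots,T$ of this cell were deleted. We say that $q$ *opens level $k$* if it is made to an agent of $A_k$ and
$$\|u^k(q)\|\le2R,\qquad|a_{k-1}(u^k(q))|>\gamma/2.$$
Let $\tau_k$ be the index of the first such call, with $\tau_k=\infty$ if there is none.

The cell is *exposed* if there are $k<T$, an agent $j\in A_k$ and a call $q$ to an agent of $A_{k+1}$ such that $u=u^{k+1}(q)$ satisfies
$$\|u\|\le2R,\qquad|\sigma_{k,j}(u)-\sigma_{k,i_k}(u)|>\zeta.\tag{10}$$
From now on, probabilities include the random instance.

**Lemma 3.** Suppose that the protocol is $(t,\xi,\delta)$-private on the instances (9), and that
$$2(n-1)\lceil n/t\rceil\,\delta\le1/48.\tag{11}$$
Then each cell is exposed with probability at most $1/24$.

*Proof.* Fix a team, its first member $i_0$, another member $j$, and a coalition $C$ of at most $t$ agents of the other team. Let $S$ denote all the random data. Let $\mathcal O(S)$ be the set of views of $C$ that contain a call satisfying (10) for $j$ and some level $k<T$ of its team.

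Obtain $S'$ from $S$ by exchanging the signs of $j$ and $i_0$ in each column, independently with probability $1/2$. All the functions $a_k$ are unchanged. The two agents merely exchange terms of (9), so $S$ and $S'$ are $\{j,i_0\}$-adjacent. Applying (4) for fixed $(S,S')$ and averaging gives
$$\Pr\big(\mathrm{view}_C(S)\in\mathcal O(S)\big)\le e^\xi\Pr\big(\mathrm{view}_C(S')\in\mathcal O(S)\big)+\delta.\tag{12}$$

For every fixed pattern of exchanges, $S'$ has the law of $S$. Hence the pattern is independent of $S'$. Condition on $S'$ and on the coins of the protocol. This fixes $\mathrm{view}_C(S')$. It also fixes the points $u^{k+1}(q)$ for the calls in that view, because the exchanges alter no term held by $C$.

For such a point with $\|u\|\le2R$, the difference in (10), computed with the signs of $S$, is a sum of independent symmetric signs with coefficients of size at most $2|b_{k,e}(u)|/d$. By (8), the squares of the coefficients add up to at most $16R^2/d$. Hoeffding's inequality and a union bound show that the right side of (12) is at most
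$$2TQ\,e^{\xi-\zeta^2d/(32R^2)}+\delta\le\frac1{100N^2}+\delta.$$
There are two teams and $n-1$ choices of $j$, and $\lceil n/t\rceil$ coalitions cover the other team. Summing and using (11) proves the claim. ∎

**Lemma 4.** For every protocol, with probability at least $11/12$, the following holds in every cell.

1. If $\|\hat x\|\le2R$ and $|a_T(\hat x)|>\gamma/2$, then $\tau_1<\dots<\tau_T<\infty$.
2. If in addition the cell is not exposed, then for each $k<T$, every agent of $A_k$ receives a call with index in $[\tau_k,\tau_{k+1})$.

*Proof.* We compare the real run with auxiliary runs that use the same coins. Where necessary, extend the protocol arbitrarily to all sequences of replies, keeping the limit of $Q$ calls. For each cell, define two kinds of runs.

- Run $\mathcal R_k$ has levels $k,\dots,T$ deleted.
- For $k<T$ and $j\in A_k$, run $\mathcal R_{k,j}$ has levels $k+1,\dots,T$ deleted, and also has level $k$ deleted from $f_j$.

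*Two likely events.* Run $\mathcal R_k$ is independent of the vectors $o_{k',e}$ with $k'\ge k$. For fixed $u$ with $\|u\|\le2R$, Hoeffding's inequality gives
$$\Pr(|b_{k',e}(u)|>\gamma/2)\le2e^{-\gamma^2D/(32dR^2)}.$$
Take a union bound over at most $MT^2d(Q+1)$ cases. By (6), with probability at least $23/24$, every point $u$ of norm at most $2R$ that is returned or output in any $\mathcal R_k$ satisfies
$$|b_{k',e}(u)|\le\gamma/2\qquad\text{for all }k'\ge k\text{ and all }e.\tag{13}$$

Run $\mathcal R_{k,j}$ does not use the signs $(s_{k,j,e})_e$, because $a_k$ occurs only in level $k+1$. Given all other data and the coins, these signs are independent with means (7). For each point $u$ returned in this run with $\|u\|\le2R$, the inequality
$$\Big|\sigma_{k,j}(u)-\frac1{n-1+2\beta}\sum_{i\in A_k\setminus\{j\}}\sigma_{k,i}(u)\Big|\le\zeta\tag{14}$$
therefore fails with probability at most $2e^{-\zeta^2d/(8R^2)}$. There are at most $MTnQ$ cases, so (14) holds in all of them with probability at least $23/24$. Assume both events from now on.

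*Part 1.* We claim that the real run and $\mathcal R_k$ have the same calls and replies before time $\tau_k$. Suppose they agree up to a call $q$ that does not open level $k$, and let $u=u^k(q)$.

If $\|u\|>2R$, then $\chi$ vanishes near $u$. Otherwise, (13) and the fact that $q$ does not open level $k$ place the arguments of every deleted term of the called agent in $[-\gamma/2,\gamma/2]^2$. In both cases, each deleted term of $f_i$ has zero value and zero gradient at $u$. Thus $u$ is also the unique solution of (2) for the real function, and the replies agree. This proves the claim. The same reply is obtained when only some of these terms are deleted.

If $\tau_T=\infty$, the output is that of $\mathcal R_T$. Then $\|\hat x\|\le2R$ implies $|a_T(\hat x)|\le\gamma/2$ by (13). Hence $\tau_T<\infty$ under the hypothesis of part 1.

For a call $q$ to $A_{k+1}$ we have $u^{k+1}(q)=u^k(q)$, because this team does not hold level $k$. By (13), no call before $\tau_k$ opens level $k+1$. Call $\tau_k$ itself goes to $A_k$. So $\tau_{k+1}<\infty$ implies $\tau_k<\tau_{k+1}$.

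*Part 2.* Suppose that $j\in A_k$ receives no call in $[\tau_k,\tau_{k+1})$. Before $\tau_k$, the real replies agree with those of $\mathcal R_{k,j}$, by the observation on partial deletions. During $[\tau_k,\tau_{k+1})$ they agree with those of $\mathcal R_{k+1}$. Since $j$ is not called, they again agree with those of $\mathcal R_{k,j}$.

Consequently, the real call $q$ at time $\tau_{k+1}$ is also made in $\mathcal R_{k,j}$, where it returns $u=u^{k+1}(q)$. So (14) holds for $u$.

Put $\bar\sigma=\sigma_{k,i_k}(u)$. Since the cell is not exposed, every $\sigma_{k,i}(u)$ is within $\zeta$ of $\bar\sigma$. Substituting in (14) gives
$$\frac{2\beta}{n-1+2\beta}\,|\bar\sigma|\le3\zeta.$$
It follows that
$$|a_k(u)|\le|\bar\sigma|+\zeta\le\frac{2n\zeta}\beta=\frac\gamma2.$$
This contradicts the fact that $q$ opens level $k+1$. ∎

**Lemma 5.** Assume (11). Suppose that, whenever $\omega\le12NT\beta$, every $\epsilon$-solution $x$ has $\|x\|\le R$ and satisfies $|a_T(x)|>\gamma/2$ in at least half of the cells. Then every $(t,\xi,\delta)$-private protocol that solves the instances (9) has cost at least $N(T-1)/48$.

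*Proof.* By Markov's inequality, $\omega>12NT\beta$ has probability at most $1/12$. By Lemma 3 and Markov's inequality, more than $M/4$ cells are exposed with probability at most $1/6$. Hence, with probability at least $\frac23-\frac1{12}-\frac16-\frac1{12}=\frac13$, both parts of Lemma 4 apply to at least $M/4$ cells.

Part 2 gives $n(T-1)$ calls in each such cell. They lie in different activations. Indeed, two of them that go to the same agent, for levels $k<k'$, are separated by call $\tau_{k+1}$, which goes to the other team. The average cost is thus at least $Mn(T-1)/12\ge N(T-1)/48$, and so is the cost on some instance. ∎

*Proofs of Theorems 1 and 2.* It remains to choose $\ell$ and verify the hypotheses of Lemma 5. See Appendices B and C. ∎

### B. Upper Bounds and Optimality

**Theorem 3.** Algorithm 1 is $(N-2,0,0)$-private and solves (1) on every connected network. It uses $O(N\sqrt\kappa\ln(1/\epsilon))$ messages under Assumption 1 and $O(N+NL\Delta/\epsilon^2)$ under Assumption 2. Privacy also holds if the coalition overhears all links.

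*Proof.* Under Assumption 1, Lemma 1 with $E=0$ gives $F(x_r)-F^*\le2e^{-r/\sqrt\kappa}(F(0)-F^*)$. Under Assumption 2, each step before termination decreases $F$ by at least $\epsilon^2/(2L)$.

The iterates depend only on $F$. For $\{j,l\}$-adjacent instances, shift the pad $r_{jl}$ in each sum by $(\nabla f_j-\nabla f_j')(y)/(4N(\Gamma+L\|y\|))$. This preserves the law of the pads and makes all contributions (5) equal in the two instances. Only $j$ and $l$ know this pad. ∎

**Theorem 4.** Algorithm 2 is $(N-2,0,\delta)$-private, also if the coalition overhears all links. It solves (1) under Assumption 1 at cost
$$O\Big(\big(N+\sqrt{N\kappa/\delta}\big)\ln^{5/2}\frac{p\kappa}\epsilon\Big).$$
On the complete graph, it uses the same order of messages, each carrying $O(1)$ vectors.

*Proof.* See Appendix D. ∎

**Corollary 1.** In the setting of Theorem 1, let $\epsilon$ also be below a universal constant, and let $Q$ be large enough to run Algorithms 1 and 2.

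1. If $\delta\le t/N^2$, the optimal number of messages is $\Theta(N\sqrt\kappa\ln(1/\epsilon))$ on every connected network.
2. If $t\ge\min\{N/2,1/\delta\}$ and $\kappa\ge\delta N$, the optimal cost is $\sqrt{N\kappa\min\{N,1/\delta\}}$, up to factors polylogarithmic in $p\kappa/\epsilon$.

*Proof.* In case 1 we have $\nu=N$. In case 2 we have $\nu\ge\min\{N,1/\delta\}/\sqrt2$. In both cases $\nu\kappa\ge N/\sqrt2$, so additive terms of order $N$ are absorbed. Combine Theorems 1, 3 and 4. ∎

In the same way, Theorems 2 and 3 give the optimal order $NL\Delta/\epsilon^2$ once $L\Delta/\epsilon^2$ exceeds a universal constant.

**Remark 1.** Lemma 3 uses (4) only for exchanges of individual loss terms. The lower bounds therefore apply even if the coalition is allowed to learn the whole pooled data set, and only the ownership of the records is protected.

**Remark 2.** Suppose the agents form at least two fixed groups of equal size $n$, and (4) is required with $\delta=0$ only for pairs in the same group. Taking the groups as teams, the same proof gives the lower bound $c\sqrt{Nn\kappa}\ln(1/\epsilon)-N$. Katyusha [5], applied to the $N/n$ group averages, meets this requirement at cost $O((N+\sqrt{Nn\kappa})\ln(1/\epsilon))$. Thus, for $\kappa\ge N$, hiding within a group of size $n$ costs a factor of order $\sqrt n$.

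**Remark 3.** The lower bounds assume that an agent sees the points at which it evaluates its own function. They do not cover evaluation of $f_i$ inside homomorphic encryption. They also require high dimension, and we have not optimized the polynomial. For $t\ll\min\{N,1/\delta\}$ and $\delta\gg t/N^2$, our upper and lower bounds do not match.

## V. Conclusions

We determined the communication cost of private consensus optimization in high dimension. A protocol that hides the split of the data from even one agent must, in the worst case, communicate as much as a method that consults all agents at every step. A masked cyclic token is therefore optimal. Against large coalitions, a faster strongly convex method requires a positive failure probability $\delta$, and its optimal cost is $\sqrt{N\kappa/\delta}$ up to logarithmic factors. The intermediate range for small coalitions and the smallest dimension in which the bounds hold remain open.

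## Appendix A: Proof of Lemma 1

Drop the index $r$ and mark the next iterate by $+$. Put $\varepsilon_G=G-\nabla\Phi(y)$ and $v=(1-\theta)z+\theta y$. Smoothness and the identity $\theta^2/\mu'=1/\Lambda$ give
$$\Phi(x^+)\le\Phi(y)-\frac{\|G\|^2}{2\Lambda}+\frac{\langle\varepsilon_G,G\rangle}\Lambda,$$
$$\frac{\mu'}2\|z^+-x^*\|^2=\frac{\mu'}2\|v-x^*\|^2-\theta\langle G,v-x^*\rangle+\frac{\|G\|^2}{2\Lambda}.$$
Since $\theta(v-x^*)=\theta(y-x^*)+(1-\theta)(y-x)$, strong convexity gives
$$\theta\langle\nabla\Phi(y),v-x^*\rangle\ge\Phi(y)-\theta\Phi(x^*)-(1-\theta)\Phi(x)+\frac{\theta\mu'}2\|y-x^*\|^2.$$
Also $\|v-x^*\|^2\le(1-\theta)\|z-x^*\|^2+\theta\|y-x^*\|^2$. Combining these relations,
$$V^+\le(1-\theta)V-\theta\langle\varepsilon_G,z^+-x^*\rangle.$$
The quantity $W$ bounds the distances of $x$ and $z$ from $x^*$, and hence that of $y$. Therefore $(W^+)^2\le(1-\theta)W^2+(2\theta E/\mu')W^+$. This implies $W^+\le(1-\theta/2)W+2\theta E/\mu'$, and iterating proves the lemma.

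## Appendix B: Proof of Theorem 1

Rescaling the variable and the function values preserves $\kappa$, adjacency, relative accuracy and the form of the calls. We may therefore take $\mu=1$ and $\Gamma$ as large as needed.

Let $n=\lceil\nu/200\rceil$. If $n=1$, condition (11) is trivial. Otherwise $n\le\nu/100$, and the left side of (11) is at most $\frac{\nu\delta}{100}\big(1+\frac\nu{100t}\big)<\frac1{48}$. Set
$$\lambda=\frac{\kappa-3}2,\qquad w=\frac{\lambda n}N,\qquad T=\Big\lfloor\sqrt{\frac w{32}}\,\ln\frac1\epsilon\Big\rfloor.$$
Then $\kappa\nu/(800N)\le w\le\kappa/4$. It suffices to prove the lower bound $N(T-1)/48$, so we may assume $T\ge2$. Set
$$\gamma=\frac{\epsilon^{1/4}}{12\kappa\sqrt T},\qquad\beta=\frac{\sqrt\epsilon}{1600\kappa NT}.$$

Let $\phi$ be the even convex function with $\phi(0)=0$ and $\phi'(u)=\min\{(u-\gamma)_+,1\}$ for $u\ge0$. Take $\ell(a,b)=\phi(b-a)$ and $B=2$. By Lemma 2, the instances satisfy Assumption 1. By (6), the dimension $MTdD$ is polynomial in the stated parameters.

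We have $F(x)\ge\|x\|^2$ and $F(0)\le Mw/2<R^2$. So every $\epsilon$-solution lies in the ball of radius $R$. On this ball, (8) and Jensen's inequality give
$$F(x)\ge\sum_{\text{cells}}J\big(a_1(x),\dots,a_T(x)\big),\qquad J(a)=\sum_{k=1}^T\big[a_k^2+w\,\phi(a_k-a_{k-1})\big],\tag{15}$$
where $a_0=1$.

If $\phi(u)$ is replaced by $u^2/2$, the minimizer of $J$ is
$$a_k^\circ=\frac{\cosh(\vartheta(T+\frac12-k))}{\cosh(\vartheta(T+\frac12))},\qquad\cosh\vartheta=1+\frac1w.$$
Here $0<a_k^\circ\le1$ and $\vartheta\le\sqrt{2/w}$. Hence $a_T^\circ\ge e^{-\vartheta T}\ge\epsilon^{1/4}$.

Since $|\phi'(u)-u|\le\gamma$ on $[-1,1]$, we have $\|\nabla J(a^\circ)\|\le2w\gamma\sqrt T$. The function $J$ is $2$-strongly convex, so
$$J(a)\ge J(a^\circ)+\tfrac12\|a-a^\circ\|^2-2w^2\gamma^2T\ge J(a^\circ)+\tfrac12\|a-a^\circ\|^2-\frac{\sqrt\epsilon}{64}.\tag{16}$$

To bound $F^*$ from above, use in every cell the point $d^{-1/2}\sum_{k,e}a_k^\circ s_{k,i_k,e}\,o_{k,e}$, and call the resulting point $x^\circ$. Let $\omega_k$ be the fraction of non-unanimous columns in level $k$ of the cell, with $\omega_0=0$. Then
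$$\|x^\circ_{(k)}\|=a_k^\circ,\qquad|a_k(x^\circ)-a_k^\circ|\le2\omega_k.$$
Moreover, $s_{k,i,e}b_{k,e}(x^\circ)$ equals $a_k^\circ$ on unanimous columns and differs from it by at most $2$ on the others. As $\phi$ is $1$-Lipschitz, the average of the terms $\ell$ in level $k$ is at most $\phi(a_k^\circ-a_{k-1}^\circ)+2\omega_k+2\omega_{k-1}$. Since $\chi\le1$ and $w\le\kappa/4$, we obtain for $\omega\le12NT\beta$
$$F^*\le MJ(a^\circ)+4w\omega\le MJ(a^\circ)+\frac{\sqrt\epsilon}{64}.\tag{17}$$

Suppose that $\|x\|\le R$ and that $|a_T(x)|\le\gamma/2$ in at least half of the cells. In these cells $|a_T(x)-a_T^\circ|\ge\epsilon^{1/4}/2$. By (15)–(17),
$$F(x)-F^*\ge\frac{M\sqrt\epsilon}{16}-\frac{2M\sqrt\epsilon}{64}=\frac{M\sqrt\epsilon}{32}.$$
On the other hand, $\epsilon(F(0)-F^*)\le\epsilon M\kappa/8\le M\sqrt\epsilon/40$. So $x$ is not an $\epsilon$-solution, and Lemma 5 completes the proof.

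## Appendix C: Proof of Theorem 2

Take $n=\lfloor N/2\rfloor$, so that $M=1$. The left side of (11) is at most $3N^2\delta/(2t)\le1/48$.

Let $\lambda=N/n\le3$ and $\gamma=1/4$. Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Take
$$\ell(a,b)=-\Psi(a)(2+\arctan b).$$
The constant $B$ is universal, so each $f_i$ is $L_1$-smooth with $L_1=3+3B$. Also $F(0)\le0$ and $F\ge-4T$. Choose $\beta$ so that $12NT\beta=(100R)^{-2}$.

Suppose that $\omega\le12NT\beta$ and $\|\nabla F(x)\|\le1/10$. By Lemma 2, $\|x\|<R$. We show by induction that $a_k(x)\ge1/4$ for all $k$. This holds for $k=0$.

Assume $a_{k-1}(x)\ge1/4$. For a unanimous column $e$ of level $k$, with common sign $s$, put
$$z_e=s\,b_{k,e}(x),\qquad P_e=s\sqrt d\,\langle o_{k,e},\nabla F(x)\rangle.$$
Level $k+1$, if present, contributes a nonpositive amount to $P_e$, because $\Psi'\ge0$ and $2+\arctan>0$. Hence
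$$P_e\le2z_e-\frac1{1+z_e^2}\le2z_e-1+\frac{|z_e|}2.$$
For either sign of $z_e$, this gives $z_e\ge\frac25-|P_e|$. We also have $\frac1d\sum_eP_e^2\le\|\nabla F(x)\|^2$. By (8) and the Cauchy–Schwarz inequality, the non-unanimous columns contribute at most $\sqrt\omega R$ in absolute value to $a_k(x)$. Therefore
$$a_k(x)\ge\tfrac25(1-\omega)-\tfrac1{10}-\sqrt\omega R\ge\tfrac14.$$
This completes the induction, so the hypothesis of Lemma 5 holds with gradient tolerance $1/10$.

Finally, replace $f_i(x)$ by $(L\alpha^2/L_1)f_i(x/\alpha)$, where $\alpha=10L_1\epsilon/L$. The new functions are $L$-smooth, the tolerance $1/10$ becomes $\epsilon$, and the initial gap is at most $400L_1T\epsilon^2/L$. Take $T=\lfloor L\Delta/(400L_1\epsilon^2)\rfloor$. If $T\ge2$, Lemma 5 gives the theorem. Otherwise the claimed bound is nonpositive for small $c$.

## Appendix D: Proof of Theorem 4

If $\Lambda>L$, then $\delta N<202K$ and the claim follows from Theorem 3. Assume $\Lambda\le L$ and $\nabla F(0)\ne0$.

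*Privacy.* The committee has at most $Kh\le101KL/\Lambda\le\delta N/2$ members. It contains $j$ or $l$ with probability at most $\delta$. Use the same public randomness for two $\{j,l\}$-adjacent instances. If the committee avoids $j$ and $l$, all iterates and all unmasked messages coincide. The masked messages are coupled as in Theorem 3. Hence the views are within total variation distance $\delta$.

*An ideal run.* Let
$$\Phi(y)=\min_x\ F(x)+\frac\Lambda2\|x-y\|^2,$$
and let $\mathrm{prox}(y)$ be the minimizing $x$. The Moreau envelope $\Phi$ is $\Lambda$-smooth and $\mu/2$-strongly convex, and it has the same minimizer $x^*$ as $F$. Its gradient is $\Lambda(y-\mathrm{prox}(y))$, so $\|y-\mathrm{prox}(y)\|\le\|y-x^*\|$.

Consider the ideal run that uses the same shifts $U_r$ but rounds the exact point $\mathrm{prox}(y_r)$. It is independent of the SVRG choices. Lemma 1 applies to it with $E=\Lambda\eta\sqrt p$ and $W_0\le\sqrt{3\kappa}\|x^*\|$. Since $\|\nabla F(0)\|\le L\|x^*\|$, we have $4E/\mu'\le\frac12\sqrt{\epsilon/\kappa}\,\|x^*\|$. Consequently
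$$\|y_r-x^*\|\le3\sqrt\kappa\,\|x^*\|,\qquad\|x_I-x^*\|\le\sqrt{\epsilon/\kappa}\,\|x^*\|.\tag{18}$$
The ideal output is therefore an $\epsilon$-solution.

*The real run.* We use [20, Theorem 1] in the following form. Suppose the components are convex and $L'$-smooth and their average is $\Lambda$-strongly convex. Then an SVRG epoch with step size $1/(10L')$, length at least $50L'/\Lambda$, and a uniformly chosen inner iterate as the next snapshot reduces the expected objective gap by at least a factor of two.

Let $\tilde x(y)$ be the result of the $K$ epochs started at $y$. With $L'=L+\Lambda$, we get for each fixed $y$
$$\mathbb E\|\tilde x(y)-\mathrm{prox}(y)\|^2\le2\kappa\,2^{-K}\|y-x^*\|^2.\tag{19}$$
The ideal $y_r$ is independent of the SVRG choices, so (19) applies conditionally on it. The shift $U_r$ is independent of both.

Two fixed points $v,v'$ are rounded differently with probability at most $\|v-v'\|_1/\eta$. By (18), (19) and $\|x^*\|\le\|\nabla F(0)\|/\mu$, the points $\tilde x(y_r)$ and $\mathrm{prox}(y_r)$ are rounded differently with probability at most
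$$68\,p\,\kappa^{7/2}\epsilon^{-1/2}\,2^{-K/2}.$$
Since $I=O(\sqrt\kappa\ln(\kappa/\epsilon))$, the sum over all $r<I$ is at most $1/3$ for large enough $c_0$. If no such difference occurs, induction on $r$ shows that the real run equals the ideal run.

*Cost.* An epoch consists of one masked sum and $h\le N$ visits to committee members. The cost is therefore $O(IKN)$, where
$$I=O\Big(\Big(1+\sqrt{\frac{K\kappa}{\delta N}}\Big)\ln\frac\kappa\epsilon\Big).$$
This gives the stated bound.
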